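\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Large deviations of Gaussian sample covariance matrices with non-Hermitian weights,\\ and an example with stretched exponential tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maillard computed the exponentially small probability that $Z^\dagger\Gamma Z/m$ has an atypically large eigenvalue, when $Z$ is an $m\times n$ Gaussian matrix, $m/n\to\alpha$, and $\Gamma$ is Hermitian without outliers.
We ask how far this extends to arbitrary matrices $\Gamma$ of bounded norm.
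Under two convergence assumptions, which always hold along a subsequence, we find the limiting spectrum and the exponential rate for an eigenvalue near a point $z\neq0$. The point is arbitrary in the complex case and real in the real case.
This gives a closed formula for the right tail of the spectral radius of the lag-one autocovariance matrix of white noise.
We then show that exponential decay itself does not extend.
For a sufficiently diluted random shift $\Gamma$, which has no outliers, the spectral radius exceeds $x$ with probability at least $\exp(-n^{\kappa(x)+o(1)})$, for all $x$ in an interval beyond the bulk.
The exponent $\kappa(x)<1$ is explicit and varies continuously with $x$. In the complex case we prove that it is exact.
\end{abstract}

\maketitle

Random matrices provide the null models against which spectral methods of data analysis are judged.
An eigenvalue that stands apart from the others is read as a signal, and the strength of this evidence is the probability that noise alone would have put it there.
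For Hermitian ensembles with an explicit eigenvalue law, such probabilities were computed by Coulomb gas methods \cite{DM,MV}.
Many matrices built from data are not Hermitian, however. The basic example is the lagged autocovariance matrix of a time series, whose eigenvalues fill a region of the plane \cite{NT,BH,YY}.

One model covers both situations.
Let $\bbK=\bbR$ (with $\beta=1$) or $\bbK=\bbC$ (with $\beta=2$).
Let $Z\in\bbK^{m\times n}$ have independent standard Gaussian entries, with $\bbE|Z_{\mu i}|^2=1$, and let $\Gamma\in\bbK^{m\times m}$ be deterministic. We study
\begin{equation}\label{eq:model}
H_n\equiv\frac1m Z^\dagger\Gamma Z,\qquad \alpha_n\equiv\frac mn\to\alpha\in(0,\infty).
\end{equation}
A positive $\Gamma$ describes principal components analysis of correlated data. The shift $\Gamma_{\mu\nu}=\delta_{\mu+1,\nu}$ gives the lag-one autocovariance of white noise.

Maillard \cite{Maillard} treated Hermitian $\Gamma$ of any signature, with limiting spectral law $\rho$ and no outliers. He found that the largest eigenvalue lies near a point $x$ beyond the right edge $s_{\max}$ of the bulk with probability
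\begin{equation}\label{eq:maillard}
\exp\Big\{-\frac{\beta n}2\int_{s_{\max}}^x[\overline G(u)-G(u)]\,\mathrm du+o(n)\Big\}.
\end{equation}
Here $G(x)\le\overline G(x)$ are the two solutions $\omega$ of the Marchenko--Pastur equation
\begin{equation}\label{eq:MP}
x=\frac1\omega+\alpha\int\rho(\mathrm dt)\frac t{\alpha-t\omega},
\end{equation}
and the second one is frozen at its last value if it ceases to exist. Husson and McKenna \cite{HM} proved this formula.
It carries two messages. Outliers of $H_n$ are exponentially rare when $\Gamma$ has none, and their cost is read off a second branch of eq.~\eqref{eq:MP}.
Both works tilt the measure by spherical integrals, which detect the top eigenvalue only because $H_n$ is Hermitian.
For non-Hermitian matrices, rates are known for planar Coulomb gases \cite{CMV} and for the spectral radius of matrices with independent entries \cite{Han}. Non-Hermitian spherical integrals are studied in \cite{BP}.
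We know of no large deviation result for the model~\eqref{eq:model} with general $\Gamma$.

This letter determines how far the two messages extend. We first obtain the rate for general $\Gamma$. We then construct a $\Gamma$ without outliers for which outliers of $H_n$ are far more likely than any exponential.
The statements and their consequences come first, and the proofs follow.

\medskip
{\bf Large deviations -}
Put $A\equiv\Gamma/\alpha_n$, so that $H_n=Z^\dagger AZ/n$. For $\omega\in\bbC$ and $c>0$, consider the Hermitian matrix
\begin{equation}\label{eq:Q}
Q(\omega,c)\equiv1-\omega A-\bar\omega A^\dagger+cA^\dagger A
=1-\frac{|\omega|^2}c+c\Big(A-\frac{\bar\omega}c\Big)^\dagger\Big(A-\frac{\bar\omega}c\Big).
\end{equation}
We use two hypotheses.
\begin{itemize}
\item[(H1)] The operator norm of $\Gamma$ is bounded, and the normalized trace of every word in $\Gamma,\Gamma^\dagger$ converges.
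\item[(H2)] The smallest eigenvalue $\lambda_{\min}(Q(\omega,c))$ converges for every $(\omega,c)$.
\end{itemize}
Every bounded sequence has a subsequence that satisfies both. In particular $\Gamma$ may be non-normal or singular, and it may have outliers.

Call $(\omega,c)$ \emph{admissible} if $\liminf_n\lambda_{\min}(Q(\omega,c))>0$.
The admissible pairs form an open convex set, which contains $\{|\omega|^2<c\}$ by eq.~\eqref{eq:Q}.
Under (H1), $n^{-1}\ln\det Q(\omega,c)$ converges on this set, locally uniformly, to a concave function $L(\omega,c)$. For $z\neq0$ define
\begin{gather}
\Phi_z(\omega,c)\equiv2\re(\omega z)+L(\omega,c)-\ln c-2,\nonumber\\
W(z)\equiv\inf_{c>0}\ \sup_{|\omega|^2<c}\Phi_z(\omega,c),\qquad
V(z)\equiv\inf_{c>0}\ \sup_{\omega:\,(\omega,c)\text{ admissible}}\Phi_z(\omega,c),\label{eq:VW}\\
I(z)\equiv\frac\beta2\,[V(z)-W(z)]\in[0,+\infty].\nonumber
\end{gather}

\begin{theorem}\label{th:main}
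Assume (H1).
\begin{itemize}
\item[(a)] The empirical eigenvalue distribution of $H_n$ converges weakly, almost surely, to the probability measure $\sigma$ determined by $2\int\ln|z-\lambda|\,\sigma(\mathrm d\lambda)=W(z)$ for all $z\ne0$.
\item[(b)] For every closed set $\mathcal C\subset\bbC$ with $0\notin\mathcal C$,
\[\limsup_{n\to\infty}\frac1n\ln\bbP(H_n\text{ has an eigenvalue in }\mathcal C)\le-\inf_{\mathcal C}I.\]
\item[(c)] If (H2) also holds, then for every open set $\mathcal O\subset\bbC\setminus\{0\}$,
\[\liminf_{n\to\infty}\frac1n\ln\bbP(H_n\text{ has an eigenvalue in }\mathcal O)\ge-\inf_{\mathcal O\cap\bbK}I.\]
\end{itemize}
\end{theorem}

The theorem does not say that $I$ is positive outside the bulk. Our second result shows that this can fail, even when $\Gamma$ has no outliers.
Let $b_1,b_2,\dots$ be independent, equal to $1$ with probability $\theta$ and to $0$ otherwise. The \emph{diluted shift} is $\Gamma_{\mu\nu}=b_\mu\delta_{\mu+1,\nu}$.
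If $\mathbf z_\mu^\dagger$ are the rows of $Z$, then
\[H_n=\frac1m\sum_{\mu<m}b_\mu\,\mathbf z_\mu\mathbf z_{\mu+1}^\dagger\]
is a lag-one autocovariance computed from a random fraction $\theta$ of the consecutive pairs.
The sequence $(b_\mu)$ is fixed once drawn, and probabilities refer to $Z$. We write $r(H_n)$ for the spectral radius.

This $\Gamma$ is a direct sum of nilpotent Jordan blocks, and every block size occurs with positive density.
Hence every eigenvalue of every Hermitian polynomial in $\Gamma,\Gamma^\dagger$ lies in the support of the limiting spectral law of that polynomial. In this strong sense, $\Gamma$ has no outliers.

\begin{theorem}\label{th:example}
Let $\Gamma$ be the diluted shift with $0<\theta<1/(1+\alpha)$, and put $x_\theta\equiv\sqrt{\theta(1+\alpha)}/\alpha$.
For almost every $(b_\mu)$, hypothesis (H1) holds, $\sigma$ is supported in the disc $|z|\le x_\theta$, and for every $x\in(x_\theta,1/\alpha)$,
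\begin{equation}\label{eq:stretched}
\bbP\big(r(H_n)\ge x\big)\ge\exp\big\{-n^{\kappa(x)+o(1)}\big\},\qquad
\kappa(x)\equiv1-\frac{2\ln(\alpha x)}{\ln\theta}\in(0,1).
\end{equation}
For $\beta=2$, eq.~\eqref{eq:stretched} holds with equality.
\end{theorem}

\medskip
{\bf Discussion -}
As $\theta\to0$, the interval in Theorem~\ref{th:example} reaches arbitrarily large multiples of the radius of the bulk.
In the complex case each point of this interval has its own speed of large deviations, so no single speed and rate function describe the tail.

The mechanism is as follows. The longest run of ones in $(b_\mu)$ has a length $\ell$ of order $\ln n$.
A correlation $\epsilon$ between the samples at its two ends closes the run into a loop, which has an eigenvalue $\epsilon^{1/\ell}/\alpha$.
A polynomially small $\epsilon$ therefore has a macroscopic effect, at a cost of order $n\epsilon^2$.
Rare runs play a similar role in the pseudospectra of random bidiagonal matrices \cite{TCE}, and the varying exponent recalls Griffiths singularities \cite{Griffiths}.

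{\it Relation to the Hermitian formula -}
Let $\Gamma$ be Hermitian and let $x$ and $\omega$ be real. Write $2\omega=\omega_1+\omega_2$ and $c=\omega_1\omega_2$, so that $Q=(1-\omega_1A)(1-\omega_2A)$.
When $\omega_1,\omega_2$ and both factors are positive,
\[\Phi_x=\psi(\omega_1)+\psi(\omega_2),\qquad\psi(\omega)\equiv\omega x-\ln\omega-1+\alpha\int\rho(\mathrm dt)\ln(1-t\omega/\alpha).\]
The equation $\psi'=0$ is eq.~\eqref{eq:MP}. The values of $\Phi_x$ at the pairs $(G,\overline G)$ and $(G,G)$ differ by $\psi(\overline G)-\psi(G)$, which is the integral in eq.~\eqref{eq:maillard}.
This check is not used in the proofs.
For general $\Gamma$, eq.~\eqref{eq:Q} shows that admissibility is a lower bound on the smallest singular value of $A-\bar\omega/c$. The pseudospectrum of $\Gamma$ thus takes the place of the edge of $\rho$.

{\it The lag-one autocovariance -}
For the undiluted shift the optimization can be carried out (Appendix~\ref{app:lag}).
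We distinguish the \emph{open} shift $\Gamma_{\mu\nu}=\delta_{\mu+1,\nu}$ from the \emph{periodic} one, which has the additional entry $\Gamma_{m1}=1$.
For $x>0$, let $p(x)>\max(0,(1-\alpha)/2)$ be the solution of
\begin{equation}\label{eq:p}
x^2=\frac{p\,(\alpha-1+2p)^2}{\alpha^2(\alpha+p)}.
\end{equation}

\begin{corollary}\label{cor:lag}
For both shifts, for $\beta\in\{1,2\}$, and for $x>\sqrt{1+\alpha}/\alpha$,
\begin{equation}\label{eq:lagrate}
\lim_{n\to\infty}-\frac1n\ln\bbP\big(r(H_n)\ge x\big)=I(x)=\frac\beta2\Big[2(p-1)-\ln p-(1+\alpha)\ln\frac{\alpha-1+2p}{\alpha+p}\Big],
\end{equation}
where $p=p(x)$. If $\alpha<1$, then $\sigma$ has no mass in the hole $0<|z|<(1-\alpha)^{3/2}/\alpha$. In this hole, $I>0$ for the periodic shift and $I=0$ for the open shift.
\end{corollary}

A single entry of $\Gamma$ thus decides whether eigenvalues in the hole are exponentially rare, although it does not affect $\sigma$.
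The corollary also shows that the second branch of eq.~\eqref{eq:MP} does not survive complex weights.
For $\beta=2$, the periodic shift is equivalent to diagonal weights with $\rho$ uniform on the unit circle.
The right side of eq.~\eqref{eq:MP} is then $1/\omega$ for $|\omega|<\alpha$ and $(1-\alpha)/\omega$ for $|\omega|>\alpha$.
For large $x$ there is no second solution, while the rate~\eqref{eq:lagrate} is finite and analytic.

{\it A remark on the real case -}
The restriction to $\mathcal O\cap\bbK$ in Theorem~\ref{th:main}(c) cannot be dropped.
Take either shift with $\beta=1$, and suppose that $H_n$ has a non-real eigenvalue of modulus at least $x$.
Its conjugate is also an eigenvalue. By Weyl's product inequality, the two largest singular values of $Z$ satisfy $s_1^2+s_2^2\ge2s_1s_2\ge2mx$.
The function $(s_1^2+s_2^2)^{1/2}$ is $1$-Lipschitz with mean $O(\sqrt n)$, so for large $x$ this event has probability at most $\exp\{-n[\alpha x-O(\sqrt x)]\}$.
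On the other hand $I(x)\sim\alpha x/2$. The rule that real rates are half the complex ones therefore fails off the real axis.

\medskip
{\bf Derivation of the results -}
We write $\mathcal B_K$ for the event $\|Z\|\le K\sqrt n$, where $K$ is a large constant. Its complement has probability at most $e^{-c_Kn}$, with $c_K\to\infty$ as $K\to\infty$.
Hypothesis (H1) is in force throughout. The lemmas are proved in Appendix~\ref{app:tech}.

{\it Outline of the method -}
We count eigenvalues instead of tilting the measure.
The mean number of eigenvalues near $z$ is a Gaussian integral, of order $e^{-\beta nV(z)/2}$, times a moment of a characteristic polynomial, which is at most $e^{\beta nW(z)/2}$.
This way of counting goes back to \cite{EKS,Edelman}. It is combined with dual integrals for determinants in work on deformed Ginibre matrices, for instance \cite{MO}.
The usual difficulty is to bound the characteristic polynomial from below, which calls for estimates on small singular values.
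We avoid these by reading the counting formula backwards. A root at which the derivative is small carries little weight in the formula, so there are no such roots.
This fixes the logarithmic potential on the spectrum, and subharmonicity then fixes it everywhere.

{\it The characteristic polynomial -}
Write $F(z,c)\equiv\sup_{|\omega|^2<c}\Phi_z(\omega,c)$, so that $W=\inf_cF$.
Let $\alpha_0/\alpha$ be the mass that the limiting spectral law of $A^\dagger A$ gives to $(0,\infty)$, and put $\tau_0\equiv\max(1-\alpha_0,0)$.

\begin{lemma}\label{lem:W}
The function $F$ is convex in $\ln c$, and $W$ is finite, continuous and subharmonic on $\bbC\setminus\{0\}$.
Moreover $W(z)\le2\ln|z|+o(1)$ as $z\to\infty$, and $W(z)\le2\tau_0\ln|z|+O(1)$ as $z\to0$.
\end{lemma}

\begin{lemma}\label{lem:det}
(i) Let $A$ be any square matrix, let $Z$ be a complex standard Gaussian matrix with $N$ columns, and let $H=Z^\dagger AZ/n$. For all $z\in\bbC$, $\epsilon\ge0$ and $c>0$,
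\begin{equation}\label{eq:detbound}
\bbE\det\big[(z-H)(z-H)^\dagger+\epsilon^2\big]\le\frac{N!\,(N+1)!}{(n^2c)^N}\,e^{2n\epsilon\sqrt c}\max_{|\omega|^2\le c}e^{2n\re(\omega z)}\det Q(\omega,c).
\end{equation}
(ii) Let $\beta\in\{1,2\}$, $\eta>0$, and let $\mathcal C\subset\bbC\setminus\{0\}$ be compact. The probability that $\mathcal B_K$ holds and that $|\det(z-H_n)|^2>e^{n[W(z)+\eta]}$ for some $z\in\mathcal C$ decays faster than any exponential in $n$.
\end{lemma}

{\it Counting eigenvalues -}
An eigenvalue $z$ has \emph{type $k=1$} if $z\in\bbK\setminus\{0\}$. It has \emph{type $k=2$} if $\beta=1$ and $\operatorname{Im}z>0$.
For $\beta=1$ the spectrum, $V$ and $W$ are invariant under conjugation, so the lower half-plane needs no separate treatment.
Let $\Delta(z)$ be the product of the distances from $z$ to the other eigenvalues, with $\bar z$ omitted if $k=2$.

We also need an auxiliary ensemble. Let $Y\in\bbK^{m\times k}$ be standard Gaussian. Given $Y$, let $Z'$ have $n-k$ independent columns that are standard Gaussian in the orthogonal complement of the range of $AY$. Put
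\[M\equiv\frac1nY^\dagger AY,\qquad S\equiv\frac1nY^\dagger A^\dagger AY,\qquad H'\equiv\frac1nZ'^\dagger AZ'.\]
Expectations in this ensemble are restricted to the event that $M$ has an eigenvalue $z$ of type $k$. On this event we set $\Delta\equiv|\det(z-H')|$.

\begin{lemma}\label{lem:count}
The nonzero eigenvalues of $H_n$ are almost surely simple. For every measurable $f\ge0$,
\begin{equation}\label{eq:count}
\bbE\sum_{z\text{ of type }k}f\big(z,\Delta(z),\|Z\|\big)=C_{n,k}\,\bbE\Big[f\big(z,\Delta,\|(Y,Z')\|\big)\,\Delta^{\beta k}\,(\det S)^{-\beta(n-k)/2}\Big],
\end{equation}
where $C_{n,k}=e^{\beta kn/2+O(\ln n)}$.
\end{lemma}

Given $Y$, the matrix $H'$ is again of the form~\eqref{eq:model}, with sizes $m-k$ and $n-k$. Its weight matrix is a compression of $\Gamma$, up to a factor $1+O(1/n)$.
Any sequence of such compressions satisfies (H1) with the same limits, and so has the same $W$.
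Since the sequence may be chosen in the worst possible way, Lemma~\ref{lem:det}(ii) applies to $H'$ uniformly in $Y$. The same will be true of the convergence in Theorem~\ref{th:main}(a), in probability.

\begin{lemma}\label{lem:upper}
For every compact $\mathcal C\subset\bbC\setminus\{0\}$ and each type $k$,
\[\limsup_{n\to\infty}\frac1n\ln\Big(C_{n,k}\,\bbE\Big[e^{\beta knW(z)/2}(\det S)^{-\beta(n-k)/2}\,;\ z\in\mathcal C,\ \|Y\|\le K\sqrt n\Big]\Big)\le-\inf_{\mathcal C}I.\]
\end{lemma}

{\it The upper bound -}
On $\mathcal B_K$ the spectrum is bounded, so we may take $\mathcal C$ compact.
Apply eq.~\eqref{eq:count} to the indicator of $\{z\in\mathcal C,\ \|Z\|\le K\sqrt n\}$.
Under this cutoff $\Delta\le e^{O(n)}$. By Lemma~\ref{lem:det}(ii), the conditional mean of $\Delta^{\beta k}$ given $Y$, with the cutoff, is at most $e^{\beta knW(z)/2+o(n)}$.
Lemma~\ref{lem:upper} bounds the remaining integral. Letting $K\to\infty$ proves Theorem~\ref{th:main}(b).

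{\it The bulk -}
Now apply eq.~\eqref{eq:count} to the indicator of $\{z\in\mathcal C,\ \|Z\|\le K\sqrt n,\ \Delta^2\le e^{n[W(z)-\eta]}\}$.
Since $I\ge0$, Lemma~\ref{lem:upper} shows that the mean number of such eigenvalues is at most $e^{-\eta n/2+o(n)}$.
Combine this with Lemma~\ref{lem:det}(ii) and the Borel--Cantelli lemma.
Almost surely, for all compact $\mathcal C\not\ni0$, all $\eta>0$ and all large $n$, the event $\mathcal B_K$ holds and
\begin{align}
\tfrac2n\ln|\det(z-H_n)|&\le W(z)+\eta&&\text{for all }z\in\mathcal C,\label{eq:above}\\
\tfrac2n\ln\Delta(z)&\ge W(z)-\eta&&\text{for all eigenvalues }z\in\mathcal C.\label{eq:below}
\end{align}
The origin requires a separate estimate.

\begin{lemma}\label{lem:atom}
Almost surely, every weak limit point $\nu$ of the empirical eigenvalue distributions satisfies $\nu(\{0\})\le\tau_0$.
\end{lemma}

Fix a limit point $\nu$ and let $u(z)\equiv2\int\ln|z-\lambda|\,\nu(\mathrm d\lambda)$.
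Average eq.~\eqref{eq:above} over a small disc and pass to the limit. The sub-mean inequality for $u$ and the continuity of $W$ then give $u\le W$ on $\bbC\setminus\{0\}$.
If $z\neq0$ lies in the support of $\nu$, there are eigenvalues $z_n\to z$ along the subsequence.
Truncating the logarithm from below shows that $u(z)\ge\limsup\frac2n\ln\Delta(z_n)$. Hence $u(z)=W(z)$, by eq.~\eqref{eq:below}.

The restriction of $u$ to the support of $\nu$ is therefore continuous away from $0$.
A logarithmic potential whose restriction to the support is continuous at a point is continuous at that point \cite[Theorem 3.1.3]{Ransford}. So $h\equiv W-u$ is continuous and nonnegative on $\bbC\setminus\{0\}$.
It vanishes on the support, and it is subharmonic off the support by Lemma~\ref{lem:W}.
It thus satisfies the local sub-mean inequality at every point, and is subharmonic on $\bbC\setminus\{0\}$.

It follows that the mean $\bar h(t)$ of $h$ over the circle $|z|=t$ is a convex function of $\ln t$.
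By Lemma~\ref{lem:W}, it tends to $0$ as $t\to\infty$.
As $t\to0$, the circular mean of $u$ is
\[2\int\ln\max(t,|\lambda|)\,\nu(\mathrm d\lambda)=2\nu(\{0\})\ln t+o(|\ln t|).\]
Lemmas~\ref{lem:W} and~\ref{lem:atom} then give $\bar h(t)=o(|\ln t|)$.
A convex function of $\ln t$ with these two properties vanishes identically. Hence $u=W$, which determines $\nu$ and proves Theorem~\ref{th:main}(a).

{\it The lower bound -}
Assume (H2). Fix $z_0\in\mathcal O\cap\bbK$ and $c>0$ such that
\[\Lambda\equiv\sup_{\omega:\,(\omega,c)\text{ admissible}}\Phi_{z_0}(\omega,c)-\Phi_{z_0}(0,c)\]
is finite. Put $Q_0\equiv Q(0,c)$ and $B\equiv Q_0^{-1/2}AQ_0^{-1/2}$, and let $g\in\bbK^m$ be standard Gaussian.

\begin{lemma}\label{lem:lower}
For every $\delta>0$, $\ \bbP(|g^\dagger Bg/n-z_0|<\delta)\ge e^{-\beta n\Lambda/2+o(n)}$.
\end{lemma}

If $K$ is large, depending on $\Lambda$ but not on $\delta$, the same bound holds for the event
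$\mathcal E\equiv\{|g^\dagger Bg/n-z_0|<\delta,\ \|g\|\le K\sqrt n\}$.
We use eq.~\eqref{eq:count} with $k=1$, the inequality $1/S\ge c\,e^{1-cS}$, and the change of variables $Y=Q_0^{-1/2}g$.
Since $H_n$ has only $n$ eigenvalues, we get
\begin{equation}\label{eq:low}
\bbP(H_n\text{ has an eigenvalue in }\mathcal O)\ge e^{-\beta n\Phi_{z_0}(0,c)/2+o(n)}\ \bbE\big[|\det(z-H')|^\beta\,;\ z\in\mathcal O\big],\qquad z=\frac{g^\dagger Bg}n.
\end{equation}
For $t\in[1,1+\delta]$, the dilation $g\to\sqrt t\,g$ sends $z$ to $tz$ and leaves the conditional law of $H'$ unchanged.
On $\mathcal E$ it lowers the Gaussian weight by at most a factor $e^{\delta K^2n}$, and $tz\in\mathcal O$ if $\delta$ is small.
We average over $t$ and use Jensen's inequality. The expectation in eq.~\eqref{eq:low} is then at least
\[e^{-\delta K^2n}\,\bbE\Big[\exp\Big\{\beta\sum_i\varphi_z(\lambda_i(H'))\Big\};\ \mathcal E\Big],\qquad
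\varphi_z(\lambda)\equiv\frac1\delta\int_1^{1+\delta}\ln|tz-\lambda|\,\mathrm dt.\]
The function $\varphi_z(\lambda)$ is jointly continuous for $z\neq0$.
By part (a), $\frac2n\sum_i\varphi_z(\lambda_i(H'))$ differs from the average of $W(tz)$ over $t$ by $o(1)$ in probability, uniformly in $g\in\mathcal E$.
Let $n\to\infty$ and then $\delta\to0$. The lower limit in Theorem~\ref{th:main}(c) is at least $-\frac\beta2[\Phi_{z_0}(0,c)+\Lambda-W(z_0)]$.
Optimizing over $c$ and $z_0$ completes the proof of Theorem~\ref{th:main}.

{\it The diluted shift: creating an outlier -}
We turn to Theorem~\ref{th:example}. Hypothesis (H1) follows from the ergodic theorem.
Let $b_{\mu_0}=\dots=b_{\mu_0+\ell-1}=1$ be a longest run of ones in $b_1,\dots,b_{m-1}$.
Almost surely $\ell\sim\ln n/\ln(1/\theta)$ \cite{ER}, so that for each fixed $x$,
\begin{equation}\label{eq:run}
n\,(\alpha_nx)^{2\ell}=n^{\kappa(x)+o(1)}.
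\end{equation}
Fix $x<x'<1/\alpha$ and put $\epsilon\equiv(\alpha_nx')^\ell$.
Let $\Sigma$ be the identity matrix with the entries $(\mu_0,\mu_0+\ell)$ and $(\mu_0+\ell,\mu_0)$ set to $\epsilon$.
Under a new law $\tilde\bbP$, let the columns of $Z$ be independent centered Gaussian vectors with covariance $\Sigma$.

The matrices $A$ and $\Sigma$ have nonnegative entries. So every term in the Wick expansion of $\tilde\bbE\Tr H_n^j=\tilde\bbE\Tr(AZZ^\dagger/n)^j$ is nonnegative, and one of these terms is $\Tr(A\Sigma)^j$.
The graph of $A\Sigma$ contains the cycle $\mu_0\to\dots\to\mu_0+\ell-1\to\mu_0$, of length $\ell$ and weight $\epsilon\alpha_n^{-\ell}=x'^\ell$.
Taking $j=\ell^2\gg\ln n$, we obtain for large $n$
\[\tilde\bbE\,r(H_n)^j\ge x'^j/n\ge2x^j.\]
We also have $\tilde\bbE\,r(H_n)^{2j}\le\tilde\bbE\|H_n\|^{2j}\le e^{O(j)}$.
By the Cauchy--Schwarz inequality, $\tilde\bbP(r(H_n)\ge x)\ge e^{-O(\ln^2n)}$.
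Finally,
\[\bbE\big[(\mathrm d\tilde\bbP/\mathrm d\bbP)^2\big]=\det[\Sigma(2-\Sigma)]^{-\beta n/2}=(1-\epsilon^2)^{-\beta n}.\]
A second use of Cauchy--Schwarz gives $\bbP(r(H_n)\ge x)\ge\exp\{-O(\ln^2n)-2\beta n\epsilon^2\}$.
By eq.~\eqref{eq:run}, letting $x'\downarrow x$ proves eq.~\eqref{eq:stretched}.

{\it The diluted shift: the matching bound -}
Let $\beta=2$, and now fix $x_\theta<x'<x$. By the ergodic theorem,
\[\limsup_{n\to\infty}\frac1n\sum_{j\ge1}x'^{-2j}\Tr[(A^j)^\dagger A^j]\le\alpha\sum_{j\ge1}\Big(\frac\theta{\alpha^2x'^2}\Big)^j=\frac{\alpha\theta}{\alpha^2x'^2-\theta}<\chi\]
for some constant $\chi<1$.
Put $D_\omega\equiv A(1-\omega A)^{-1}=\sum_{j=1}^\ell\omega^{j-1}A^j$. Distinct powers of $A$ occupy distinct diagonals. So for large $n$ and $|\omega|\le1/x'$,
\begin{equation}\label{eq:D}
\Tr D_\omega^\dagger D_\omega\le n\chi x'^2,\qquad\|D_\omega\|\le x'd_n,\qquad d_n\equiv\ell\,(\alpha_nx')^{-\ell}.
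\end{equation}
For every $\omega$ we have $\det(1-\omega A)=1$ and
\begin{equation}\label{eq:factor}
Q(\omega,c)=(1-\omega A)^\dagger\big[1+(c-|\omega|^2)D_\omega^\dagger D_\omega\big](1-\omega A).
\end{equation}

We first bound the determinant in eq.~\eqref{eq:count}. Let $|z|\ge x$, $c=|z|^{-2}$, and $|\omega|=a/|z|$ with $0\le a\le1$.
Eqs.~\eqref{eq:D} and \eqref{eq:factor} give $\det Q\le e^{n(1-a^2)}$ and $\|Q^{-1}\|\le\|(1-\omega A)^{-1}\|^2\le n^{O(1)}$.
Let $Q'$ be the matrix~\eqref{eq:Q} built from the compression of $A$ to a hyperplane. It is nonnegative and bounded above by the compression of $Q$, so $\det Q'\le\|Q^{-1}\|\det Q$.
We apply eq.~\eqref{eq:detbound} with $N=n-1$ and $\epsilon=0$. Since $2a-2+(1-a^2)\le0$, it gives $\bbE[\Delta^2\,|\,Y]\le n^{O(1)}|z|^{2(n-1)}$.

Put $\xi\equiv|z|^2/S$. On the event $\{|z|\ge x,\ \|Y\|\le K\sqrt n\}$, the variables $|z|$, $S$ and $\xi$ are bounded above and below by positive constants. Eq.~\eqref{eq:count} therefore yields
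\begin{equation}\label{eq:xi}
\bbP\big(r(H_n)\ge x,\ \mathcal B_K\big)\le n^{O(1)}\,\bbE\big[(e\xi)^n\,;\ |z|\ge x,\ \|Y\|\le K\sqrt n\big].
\end{equation}
For $0\le t\le1/2$ define $X_t(\omega)\equiv\exp\{n[2\re(\omega z)-(1-t)|\omega|^2S]\}$. By eq.~\eqref{eq:factor},
\[\bbE X_t(\omega)=\det\big(1-t|\omega|^2D_\omega^\dagger D_\omega\big)^{-1}\]
whenever the matrix on the right is positive.
The maximum of $X_t$ is $e^{n\xi/(1-t)}$, and it is reached at a point with $|\omega|=\xi/((1-t)|z|)$.
Up to a bounded factor, it is also reached on a deterministic grid of mesh $1/n$ with $O(n^2)$ points.
Choose $\delta>0$ with $(1+\delta)/x<1/x'$. We split the expectation in eq.~\eqref{eq:xi} in two, and bound each maximum by a sum over the grid.
\begin{itemize}
\item If $\xi\ge1+\delta$, then $(e\xi)^n\le e^{-n[\delta-\ln(1+\delta)]}\max X_0$. Since $\bbE X_0(\omega)=1$ for all $\omega$, this part is exponentially small.
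\item If $\xi<1+\delta$, take $t=(1-\chi)/(2d_n^2)$, which tends to $0$. Then $(e\xi)^n\le(1-t)^n\max X_t$, and only grid points with $|\omega|\le1/x'$ are needed.
For these, eq.~\eqref{eq:D} gives $\ln\bbE X_t(\omega)\le2\chi nt/(1+\chi)$. This part is at most $n^{O(1)}\exp\{-nt(1-\chi)/(1+\chi)\}$.
\end{itemize}
By eq.~\eqref{eq:run}, $nt=n^{\kappa(x')+o(1)}$. Letting $x'\uparrow x$ proves equality in eq.~\eqref{eq:stretched}.
In particular $\limsup r(H_n)\le x_\theta$ almost surely for $\beta=2$. Since $\sigma$ does not depend on $\beta$, it is supported in $|z|\le x_\theta$ in both cases. This proves Theorem~\ref{th:example}.

\medskip
{\bf Conclusion -}
The rate of \cite{Maillard} has a counterpart for general bounded weight matrices, in which the two branches of the Marchenko--Pastur equation are replaced by the two values in eq.~\eqref{eq:VW}.
The exponential rarity of outliers has no such counterpart, since the diluted shift has no outliers and yet produces tails that decay more slowly than any exponential.
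Two questions remain open in the real case: the exact rate at non-real points, and the upper bound matching eq.~\eqref{eq:stretched}. We have also not treated the point $z=0$ or non-Gaussian entries.

\begin{thebibliography}{99}
\bibitem{DM} D.~S. Dean and S.~N. Majumdar, Phys. Rev. Lett. {\bf 97}, 160201 (2006).
\bibitem{MV} S.~N. Majumdar and M. Vergassola, Phys. Rev. Lett. {\bf 102}, 060601 (2009).
\bibitem{NT} M.~A. Nowak and W. Tarnowski, J. Stat. Mech. 063405 (2017).
\bibitem{BH} A. Bose and W. Hachem, J. Multivariate Anal. {\bf 178}, 104623 (2020).
\bibitem{YY} J. Yao and W. Yuan, \emph{On eigenvalue distributions of large auto-covariance matrices}, arXiv:2011.09165.
\bibitem{Maillard} A. Maillard, \emph{Large deviations of extreme eigenvalues of generalized sample covariance matrices}, arXiv:2008.09496.
\bibitem{HM} J. Husson and B. McKenna, \emph{Large deviations for the largest eigenvalue of generalized sample covariance matrices}, arXiv:2302.02847.
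\bibitem{CMV} F.~D. Cunden, F. Mezzadri and P. Vivo, J. Stat. Phys. {\bf 164}, 1062 (2016).
\bibitem{Han} Y. Han, \emph{Large deviations of the spectral radius of iid subgaussian random matrices}, arXiv:2610.05498.
\bibitem{BP} P. Bousseyroux and M. Potters, \emph{Phase transitions in non-Hermitian spherical integrals}, arXiv:2609.20685.
\bibitem{TCE} L.~N. Trefethen, M. Contedini and M. Embree, Comm. Pure Appl. Math. {\bf 54}, 595 (2001).
\bibitem{Griffiths} R.~B. Griffiths, Phys. Rev. Lett. {\bf 23}, 17 (1969).
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. {\bf 7}, 247 (1994).
\bibitem{Edelman} A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997).
\bibitem{MO} A. Maltsev and M. Osman, \emph{Bulk universality for complex non-Hermitian matrices with independent and identically distributed entries}, arXiv:2310.11429.
\bibitem{Ransford} T. Ransford, \emph{Potential Theory in the Complex Plane} (Cambridge University Press, 1995).
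\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, J. Analyse Math. {\bf 23}, 103 (1970).
\bibitem{Kiselman} C.~O. Kiselman, Invent. Math. {\bf 49}, 137 (1978).
\bibitem{LSZ} P. Littelmann, H.-J. Sommers and M.~R. Zirnbauer, Commun. Math. Phys. {\bf 283}, 343 (2008).
\bibitem{GZ} A. Guionnet and O. Zeitouni, Electron. Commun. Probab. {\bf 5}, 119 (2000).
\bibitem{MNP} M. Ma\"ida, J. Najim and S. P\'ech\'e, \emph{Large deviations for weighted empirical mean with outliers}, arXiv:math/0605491.
\end{thebibliography}

\newpage
\setcounter{secnumdepth}{2}
\appendix
\begin{center}\Large SUPPLEMENTARY MATERIAL\end{center}

\section{The rate function of the lag-one autocovariance}\label{app:lag}

We prove Corollary~\ref{cor:lag}. Write $\omega=\alpha w$ and $c=\alpha^2\gamma$. Up to $o(1)$ in norm, $Q=1-w\Gamma-\bar w\Gamma^\dagger+\gamma\Gamma^\dagger\Gamma$.
The two shifts differ by a matrix of rank one, so they satisfy (H1) with the same limits.

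{\it The admissible sets -}
For the periodic shift, $\lambda_{\min}(Q)\to1+\gamma-2|w|$.
For the open shift, the tridiagonal matrices above are nested as $m$ grows, so their smallest eigenvalue converges. Slowly varying test vectors show that the limit is at most $1+\gamma-2|w|$.
Thus (H2) holds in both cases, and on the admissible set we can write $|w|=(1+\gamma)q/(1+q^2)$ with $0\le q<1$.
After a diagonal unitary change of basis, the quadratic form of $Q$ for the open shift is
\[\frac{1+\gamma}{1+q^2}\sum_{\mu=1}^m|y_{\mu+1}-qy_\mu|^2+\frac{1-\gamma q^2}{1+q^2}|y_1|^2,\qquad y_{m+1}\equiv0.\]
It is uniformly positive if $\gamma q^2<1$, and the vector $y_\mu=q^\mu$ shows that this condition is necessary.
The suprema in eq.~\eqref{eq:VW} therefore run over the following ranges:
\[\text{periodic }V:\ q<1,\qquad\text{open }V:\ q^2<\min(1,1/\gamma),\qquad W:\ q^2<\min(\gamma,1/\gamma).\]
We call the three suprema $F_{\rm per}(\gamma)$, $F_{\rm op}(\gamma)$ and $F(\gamma)$.

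{\it The saddle point -}
We have $1+\gamma-2|w|\cos t=\frac{1+\gamma}{1+q^2}|1-qe^{it}|^2$, so $L=\alpha\ln\frac{1+\gamma}{1+q^2}$.
With $x=|z|$ and the best phase of $w$,
\[\Phi_z=\alpha\Big[\frac{2x(1+\gamma)q}{1+q^2}+\ln\frac{1+\gamma}{1+q^2}\Big]-\ln(\alpha^2\gamma)-2.\]
This is convex in $\ln\gamma$ for fixed $q$. For fixed $\gamma$ it has a unique maximum in $q\in(0,1)$, given by $x(1+\gamma)=q(1+q^2)/(1-q^2)$ and continuous in $\gamma$.
With $p=p(x)$ as in eq.~\eqref{eq:p}, both partial derivatives vanish at
\[q^2=\frac p{\alpha+p},\qquad\gamma=\frac1{\alpha-1+2p}.\]
This is a saddle point, so it gives $V_{\rm per}(x)$. Differentiating in $x$ gives $xV_{\rm per}'(x)=2p(x)$.
At the saddle point, $q^2<\gamma$ if and only if $p<1$, and $\gamma q^2<1$ if and only if $p>1-\alpha$.

The function $F_{\rm per}$ is convex in $\ln\gamma$ as a supremum of convex functions, and $F$ is convex in $\ln\gamma$ by Lemma~\ref{lem:W}.
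These two functions agree near $\gamma=1$. Since $F_{\rm op}=F_{\rm per}$ for $\gamma\le1$ and $F_{\rm op}=F$ for $\gamma\ge1$, the function $F_{\rm op}$ is convex as well.
If the saddle point lies inside one of the ranges, it gives a local minimum of the corresponding function, and hence a global one. Therefore
\[V_{\rm op}=V_{\rm per}\quad\text{if }p>1-\alpha,\qquad\qquad W=V_{\rm per}\quad\text{if }1-\alpha<p<1.\]

{\it The rates -}
Since $W$ is radial, $\sigma(|\lambda|\le x)=xW'(x)/2$. This equals $p(x)$ when $1-\alpha<p<1$, which recovers the law found in \cite{NT,BH}.
The mass reaches $1$ at $x_+\equiv\sqrt{1+\alpha}/\alpha$, so $xW'(x)=2$ for $x>x_+$. For both shifts we get
\[I(x)=\beta\int_{x_+}^x[p(t)-1]\frac{\mathrm dt}t,\qquad x>x_+.\]
Changing the variable of integration to $p$ gives the right side of eq.~\eqref{eq:lagrate}.
This function is continuous and increasing, and $I$ is radial. Parts (b) and (c) of Theorem~\ref{th:main} then give the limit in eq.~\eqref{eq:lagrate} for both values of $\beta$.

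Now let $\alpha<1$ and $x<x_-\equiv(1-\alpha)^{3/2}/\alpha$, which means $p<1-\alpha$.
The rank of $H_n$ is at most $m$, so $\sigma(\{0\})\ge1-\alpha=\sigma(|\lambda|\le x_-)$.
Hence the hole carries no mass and $xW'(x)=2(1-\alpha)$ there. For the periodic shift,
\[I(x)=\beta\int_x^{x_-}[1-\alpha-p(t)]\frac{\mathrm dt}t>0.\]
The saddle point now has $\gamma>1/q^2>1$, so the three convex functions are nonincreasing near $\gamma=1$.
Their infima can thus be taken over $\gamma\ge1$, where $F_{\rm op}=F$. So $V_{\rm op}=W$, and $I=0$ for the open shift.

\section{Proofs of the lemmas}\label{app:tech}

\subsection{Subharmonicity of $W$ (Lemma~\ref{lem:W})}

The function $F(z,c)+\ln c$ is finite. It is concave in $c$, being a partial supremum of a concave function over a convex set, and it is $2\sqrt c$-Lipschitz in $z$. So $F$ is continuous.
Take $\omega=\sqrt c\,\bar z/(2|z|)$, for which $Q\ge3/4$. This gives
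\[F(z,c)\ge\sqrt c\,|z|+\alpha\ln(3/4)-\ln c-2.\]
Locally uniformly in $z\ne0$, the infimum over $c$ can thus be restricted to a compact subset of $(0,\infty)$. Hence $W$ is finite and continuous.

For $|a|<1$ and $\zeta\in\bbC$ we have
\[Q(ae^\zeta,|e^\zeta|^2)=P(\zeta)^\dagger P(\zeta),\qquad P(\zeta)\equiv\begin{pmatrix}1-ae^\zeta A\\ \sqrt{1-|a|^2}\,e^\zeta A\end{pmatrix}.\]
By the Cauchy--Binet formula, the determinant of this matrix is a sum of squared moduli of entire functions of $\zeta$. Its logarithm is therefore subharmonic, and so is the locally uniform limit $L(ae^\zeta,|e^\zeta|^2)$.
The other terms of $\Phi_z(ae^\zeta,|e^\zeta|^2)$ are pluriharmonic in $(z,\zeta)$.
The supremum over $a$ is the continuous function $F(z,e^{2\re\zeta})$, which is thus plurisubharmonic on $\bbC^2$.
It does not depend on $\operatorname{Im}\zeta$, so it is convex in $\re\zeta$.
Kiselman's minimum principle \cite{Kiselman} states that if a plurisubharmonic function of $(z,\zeta)\in\bbC^2$ does not depend on $\operatorname{Im}\zeta$, then its infimum over $\zeta$ is subharmonic in $z$ or identically $-\infty$. Hence $W$ is subharmonic.

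For the two bounds, take $c=|z|^{-2}$, so that $2\re(\omega z)\le2$.
As $z\to\infty$ we have $\|Q-1\|\to0$, which gives the first bound.
As $z\to0$, the inequality $Q\le2(1+cA^\dagger A)$ gives $L\le\alpha_0\ln c+O(1)$, and so $W(z)\le2(1-\alpha_0)\ln|z|+O(1)$.
The choice $c=1$ gives $W(z)\le O(1)$. Together these prove the second bound.

\subsection{The determinant bound (Lemma~\ref{lem:det})}

{\it Part (i) -}
We use the purely fermionic case of superbosonization \cite{LSZ}, and include its short proof.
Put $A_1=A$, $A_2=A^\dagger$, $\mathbf A=\operatorname{diag}(A_1,A_2)$ and $X=\big(\begin{smallmatrix}z&\epsilon\\-\epsilon&\bar z\end{smallmatrix}\big)$.
With Grassmann vectors $\psi_a,\bar\psi_a$ of length $N$, for $a=1,2$, the determinant in eq.~\eqref{eq:detbound} is the Berezin integral
\[\det\begin{pmatrix}z-H&\epsilon\\-\epsilon&\bar z-H^\dagger\end{pmatrix}
=\int\mathrm d\bar\psi\,\mathrm d\psi\,\exp\Big\{n\Tr(X\mathsf U)-\frac1n\sum_a\bar\psi_a\cdot Z^\dagger A_aZ\psi_a\Big\},\qquad\mathsf U_{ab}\equiv\frac{\bar\psi_b\cdot\psi_a}n.\]
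The average over $Z$ produces the factor $\det(1+\mathcal N)^{-1}$, where $\mathcal N_{\mu i,\nu j}=n^{-1}\sum_a(A_a)_{\mu\nu}\bar\psi_{ai}\psi_{aj}$.
By anticommutation, $\Tr\mathcal N^j=(-1)^{j-1}\Tr[\mathbf A(\mathsf U\otimes1)]^j$ for all $j\ge1$. So this factor equals $\det[1-\mathbf A(\mathsf U\otimes1)]$.
The left side of eq.~\eqref{eq:detbound} is thus $\int\mathrm d\bar\psi\,\mathrm d\psi\,f(\mathsf U)$, where
\[f(U)\equiv e^{n\Tr(XU)}\det[1-\mathbf A(U\otimes1)].\]

We claim that for every entire function $f$ of a $2\times2$ matrix,
\begin{equation}\label{eq:boson}
\int\mathrm d\bar\psi\,\mathrm d\psi\,f(\mathsf U)=\frac{N!\,(N+1)!}{(n^2c)^N}\int_{\mathrm U(2)}f(\sqrt c\,U)\,(\det U)^{-N}\,\mathrm dU,
\end{equation}
where $\mathrm dU$ is the Haar probability measure.
Take first $f(U)=e^{n\Tr(XU)}$ with an arbitrary matrix $X$. The left side is $(\det X)^N$.
On the right, expand the exponential in Schur functions. Only the partition $(N,N)$ survives the integral, and its coefficient is the inverse of its hook product $N!\,(N+1)!$. So the right side is also $(\det X)^N$.
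Differentiating in $X$ at $0$ gives eq.~\eqref{eq:boson} for polynomials, and hence for entire functions.

It remains to bound $|f(\sqrt c\,U)|$ for unitary $U$. Put $\omega_1=\sqrt c\,U_{11}$ and $\omega_2=\sqrt c\,\overline{U_{22}}$.
The two block rows of $1-\sqrt c\,\mathbf A(U\otimes1)$ have Gram matrices
\[1-\omega_1A-\bar\omega_1A^\dagger+cAA^\dagger\qquad\text{and}\qquad Q(\omega_2,c).\]
Completing the square as in eq.~\eqref{eq:Q} shows that the first has the same eigenvalues as $Q(\omega_1,c)$.
The Hadamard--Fischer inequality now gives
\[|f(\sqrt c\,U)|\le e^{2n\epsilon\sqrt c}\prod_{j=1,2}\big[e^{2n\re(\omega_jz)}\det Q(\omega_j,c)\big]^{1/2}.\]
Since $|\omega_j|^2\le c$, this proves (i).

{\it Part (ii) -}
Fix $z\ne0$ and $\epsilon>0$, and let $\mathcal L(Z)\equiv n^{-1}\ln\det[(z-H_n)(z-H_n)^\dagger+\epsilon^2]$.
Suppose first that $\beta=2$. Apply (i) with some $c'<c$, use $Q(\omega,c')\le Q(\omega,c)$ and Jensen's inequality, and let $n\to\infty$ and then $c'\uparrow c$. This gives
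\begin{equation}\label{eq:meanlog}
\limsup_{n\to\infty}\bbE\mathcal L\le F(z,c)+2\epsilon\sqrt c.
\end{equation}
By Wick's formula and (H1), the mean normalized trace of any word in $H_n,H_n^\dagger$ converges. Only planar pairings contribute to the limit, and they are the same for real and complex $Z$.
By polynomial approximation and the tail bound on $\|Z\|$, the limit of $\bbE\mathcal L$ is the same for both values of $\beta$. So eq.~\eqref{eq:meanlog} also holds for $\beta=1$.
Choose $c$, and then a small $\epsilon$, so that its right side is below $W(z)+\eta/4$.

On the convex set $\mathcal B_K$, the function $\mathcal L$ is $O(1/n)$-Lipschitz for the Frobenius norm.
Gaussian concentration, applied to a Lipschitz extension in the manner of \cite{GZ}, shows that the event $\mathcal B_K\cap\{\mathcal L>W(z)+\eta/2\}$ has probability at most $e^{-c_0n^2}$ for some $c_0>0$.
Finally, if $|z'-z|\le\epsilon^2$ then
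\[(z'-H_n)(z'-H_n)^\dagger\le(1+\epsilon^2)\big[(z-H_n)(z-H_n)^\dagger+\epsilon^2\big].\]
As $W$ is continuous, this proves the claim on a neighborhood of $z$. Compactness extends it to $\mathcal C$.

\subsection{The counting formula (Lemma~\ref{lem:count})}

Let $E\subset\bbK^n$ be a subspace of dimension $k$. In an orthonormal basis adapted to $E$, write $Z=(Y,Z')$.
The diagonal blocks of $H_n$ are $M$ and $H'$. The subspace $E$ is invariant if and only if the block $\mathcal F(Z,E)\equiv Z'^\dagger AY/n$ vanishes.
We work on the open set of pairs $(Z,E)$ for which $M$ has an eigenvalue $z$ of type $k$.
There $M$ is invertible, so $AY$ has rank $k$ and $\mathcal F$ is a submersion in $Z$.
The zero set of $\mathcal F$ is therefore a smooth manifold, of the same dimension as the space of matrices $Z$.

At a zero, the derivative of $\mathcal F$ along the Grassmannian is the map $X\mapsto H'X-XM$. Its real Jacobian is $|\det(z-H')|^{\beta k}=\Delta^{\beta k}$.
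A multiple nonzero eigenvalue thus makes $Z$ a critical value of the projection from the zero set. By Sard's theorem this has probability zero.
Almost surely, then, the zeros above $Z$ correspond bijectively to the eigenvalues of type $k$.

By the coarea formula, we may integrate $f\,\Delta^{\beta k}\,\delta(\mathcal F)$ against the law of $Z$ and the volume of the Grassmannian in either order.
Integrating first over $E$ gives the left side of eq.~\eqref{eq:count}.
The integral over $Z$ does not depend on $E$, by invariance of the Gaussian law.
Given $Y$, the rows of $\mathcal F$ are independent Gaussian vectors with covariance $S/n$, so the density of $\mathcal F$ at $0$ is
\[\Big(\frac{\beta n}{2\pi}\Big)^{\beta k(n-k)/2}(\det S)^{-\beta(n-k)/2}.\]
Conditioning on $\mathcal F=0$ gives $Z'$ its law in the auxiliary ensemble.
The volume of the Grassmannian is $(2\pi e/\beta n)^{\beta kn/2}e^{O(\ln n)}$, which gives the stated value of $C_{n,k}$.

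\subsection{The Gaussian integral from above (Lemma~\ref{lem:upper})}

If $\|Y\|\le K\sqrt n$, then $M$ and $S$ are bounded and
\begin{equation}\label{eq:MS}
M^\dagger M\le K^2S.
\end{equation}
So $(M,S)$ ranges over a fixed compact set on which $S$ is positive definite. It suffices to bound the contribution of a small neighborhood of each point $(M_0,S_0)$ of this set.
The eigenvalues of $M_0$ are some $z_1\in\mathcal C$ and, if $k=2$, also $z_2=\bar z_1$.

For a $k\times k$ matrix $\Omega$, let $\mathbf Q(\Omega)$ be the matrix of the Hermitian form
\[Y\mapsto\Tr Y^\dagger Y-2\re\Tr(Y^\dagger AY\Omega)+\Tr(Y^\dagger A^\dagger AYS_0^{-1})\]
on $\bbC^{m\times k}$. If $\Omega$ has entries in $\bbK$ and $\mathbf Q(\Omega)>0$, then
\[\bbE\exp\Big\{\frac{\beta n}2\big[2\re\Tr(\Omega M)-\Tr(S_0^{-1}S)\big]\Big\}=\det\mathbf Q(\Omega)^{-\beta/2}.\]
Let $\eta>0$. By Markov's inequality and the continuity of $W$, a small enough neighborhood contributes at most
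\begin{gather*}
\exp\Big\{-\frac{\beta n}2\big[\Psi_n(\Omega)-kW(z_1)-\eta\big]+o(n)\Big\},\\
\Psi_n(\Omega)\equiv2\re\Tr(\Omega M_0)+\frac1n\ln\det\mathbf Q(\Omega)+\ln\det S_0-2k.
\end{gather*}
This bound also holds for complex $\Omega$ when $\beta=1$. Indeed, replacing $\Omega$ by its entrywise real part replaces $\mathbf Q$ by $(\mathbf Q+\overline{\mathbf Q})/2$, and this does not decrease $\Psi_n$.

For $k=1$, $\Psi_n(\omega)\to\Phi_{z_1}(\omega,1/S_0)$ whenever $(\omega,1/S_0)$ is admissible. The supremum of these limits is at least $V(z_1)$, as required.

For $k=2$, a complex unitary change of basis lets us assume that $M_0$ is upper triangular with diagonal $(z_1,z_2)$.
Write $S_0^{-1}=RR^\dagger$, with $R$ upper triangular and with positive diagonal $(r_1,r_2)$.
Take $\Omega=R\operatorname{diag}(\omega_1/r_1,\omega_2/r_2)$, where $(\omega_1,r_1^2)$ is admissible and $|\omega_2|<r_2$.
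In terms of the columns $y_1,y_2$ of $Y$ and of $v\equiv A(R_{12}y_1+r_2y_2)$, the form is
\[y_1^\dagger Q(\omega_1,r_1^2)\,y_1+\Big[\|y_2\|^2-2\re\Big(\frac{\omega_2}{r_2}\,y_2^\dagger v\Big)+\|v\|^2\Big].\]
The bracket is a nonnegative form in $(y_1,y_2)$, and it equals $y_2^\dagger Q(\omega_2,r_2^2)y_2$ when $y_1=0$.
Taking a Schur complement, we find for large $n$ that $\mathbf Q>0$ and $\det\mathbf Q\ge\det Q(\omega_1,r_1^2)\det Q(\omega_2,r_2^2)$.
Also $\Tr(\Omega M_0)=\omega_1z_1+\omega_2z_2$ and $\det S_0=(r_1r_2)^{-2}$. Hence
\[\liminf_{n\to\infty}\Psi_n(\Omega)\ge\Phi_{z_1}(\omega_1,r_1^2)+\Phi_{z_2}(\omega_2,r_2^2).\]
The supremum over $\omega_1,\omega_2$ is at least $V(z_1)+W(z_2)=V(z_1)+W(z_1)$. This proves the lemma.

\subsection{The atom at the origin (Lemma~\ref{lem:atom})}

We may assume $\tau_0<1$. Fix $\tau\in(\tau_0,1)$.
There are $\alpha_1>1-\tau$ and $\delta>0$ such that, for large $n$, at least $\alpha_1n$ singular values of $A$ exceed $\delta$.

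{\it Zero eigenvalues -}
A nonzero matrix always has an invertible compression of size $1$ or $2$. Size $1$ suffices unless the matrix is real and antisymmetric.
Applying this repeatedly to Schur complements, we find $Y\in\bbK^{m\times j}$ with $Y^\dagger AY$ invertible and $\min(n,\operatorname{rank}A)-1\le j\le n$.
The $j$-th elementary symmetric function of the eigenvalues of $H_n$ is a polynomial in the real coordinates of $Z$. It is nonzero at $Z=(Y,0)$, so it is almost surely nonzero.
Thus $H_n$ has at least $j$ nonzero eigenvalues, and at most $\tau n+1$ eigenvalues equal to $0$.

{\it Small nonzero eigenvalues -}
By eq.~\eqref{eq:MS}, $|z|^k=|\det M|\le K^k(\det S)^{1/2}$.
By eq.~\eqref{eq:count}, the mean number, on $\mathcal B_K$, of eigenvalues of type $k$ with $\Delta(z)\le e^{-C_0n}|z|^{\tau n}$ is at most
\[C_{n,k}\,e^{-C_0n}K^{\beta k\tau n}\,\bbE\big[(\det S)^{-\beta(n-k-\tau n)/2}\big].\]
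We have $S\ge\delta^2\tilde Y^\dagger\tilde Y/n$, where $\tilde Y$ is a standard Gaussian matrix of size $\lceil\alpha_1n\rceil\times k$.
The determinant of $\tilde Y^\dagger\tilde Y$ is a product of $k$ independent gamma variables with shapes $\beta\alpha_1n/2+O(1)$.
Since $\alpha_1>1-\tau$, the negative moment above is $e^{O(n)}$.
Take $C_0$ large. Then almost surely, for large $n$, every nonzero eigenvalue satisfies
\begin{equation}\label{eq:small}
\Delta(z)>e^{-C_0n}|z|^{\tau n}.
\end{equation}

Suppose that a limit point has $\nu(\{0\})>\tau'>\tau$. Order the eigenvalues by increasing modulus, and let $z_n$ be the one of rank $\lceil\tau'n\rceil$.
Then $z_n\ne0$ for large $n$, and $z_n\to0$ along the subsequence. Moreover $\Delta(z_n)\le(2|z_n|)^{\tau'n-2}e^{O(n)}$.
This contradicts eq.~\eqref{eq:small}. Letting $\tau\downarrow\tau_0$ along a sequence proves the lemma.

\subsection{The Gaussian integral from below (Lemma~\ref{lem:lower})}

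Outlying weights can change the large deviations of quadratic forms \cite{MNP}. We allow for them by tilting both the covariance and the mean of $g$.

For $\omega\in\bbK$, put $T(\omega)\equiv1-\omega B-\bar\omega B^\dagger=Q_0^{-1/2}Q(\omega,c)Q_0^{-1/2}$ and
\[\Lambda_n(\omega)\equiv2\re(\omega z_0)+\frac1n\ln\det T(\omega).\]
Fix $\epsilon\in(0,1)$. Let $\omega_n$ maximize the concave function $\Lambda_n(\omega)-\epsilon|\omega|^2$ over the convex set $\{\omega\in\bbK:T(\omega)\ge\epsilon\}$, and write $T=T(\omega_n)$.
The maximum is at least the value $0$ taken at $\omega=0$, so $(\omega_n)$ is bounded.
Since $Q(\omega_n,c)\ge\epsilon$, hypothesis (H2) shows that $(\omega,c)$ is admissible for every limit point $\omega$ of $(\omega_n)$. Consequently
\begin{equation}\label{eq:omegan}
\epsilon|\omega_n|^2\le\Lambda_n(\omega_n)\le\Lambda+o(1).
\end{equation}
The constraint holds strictly at $\omega=0$. So there is a Lagrange multiplier, that is, a matrix $\Pi\ge0$ over $\bbK$ such that
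\begin{equation}\label{eq:KKT}
T\Pi=\epsilon\Pi,\qquad z_0-\epsilon\bar\omega_n=\frac1n\Tr(BT^{-1})+\Tr(B\Pi).
\end{equation}
The numerical range of $B$ over $\bbK$ is convex, by the Toeplitz--Hausdorff theorem if $\beta=2$ and by connectedness of the sphere if $\beta=1$.
Hence there is $v\in\bbK^m$ with $\|v\|^2=n\Tr\Pi$ and $v^\dagger Bv=n\Tr(B\Pi)$.

Let $\tilde\bbP$ be the Gaussian law with mean $v$ and covariance $T^{-1}$. Its relative entropy with respect to $\bbP$ is $\beta nh_n/2$, where
\[h_n=\frac1n\big[\Tr(T^{-1}-1)+\ln\det T\big]+\Tr\Pi\ \ge\ \Tr\Pi.\]
Multiply the second identity in eq.~\eqref{eq:KKT} by $2\omega_n$ and take real parts. Since $\omega_nB+\bar\omega_nB^\dagger=1-T$, we obtain
\[2\re(\omega_nz_0)-2\epsilon|\omega_n|^2=\frac1n\Tr(T^{-1}-1)+(1-\epsilon)\Tr\Pi.\]
Thus $h_n\le\Lambda_n(\omega_n)+\epsilon\Tr\Pi$, and so $(1-\epsilon)h_n\le\Lambda+o(1)$. In particular $\|v\|^2=O(n)$.

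Under $\tilde\bbP$, the variable $g^\dagger Bg/n$ has variance $O(1/n)$ and mean $z_0-\epsilon\bar\omega_n$. By eq.~\eqref{eq:omegan}, this mean is within $\sqrt{\epsilon\Lambda}+o(1)$ of $z_0$.
If $\sqrt{\epsilon\Lambda}<\delta$, the event $\mathcal A\equiv\{|g^\dagger Bg/n-z_0|<\delta\}$ therefore satisfies $\tilde\bbP(\mathcal A)\to1$. The entropy inequality gives
\[\ln\bbP(\mathcal A)\ge-\frac{\beta nh_n/2+\ln2}{\tilde\bbP(\mathcal A)}\ge-\frac{\beta n\Lambda}{2(1-\epsilon)}+o(n).\]
Letting $\epsilon\to0$ proves the lemma.

\end{document}
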